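# Combinatorial Bandits for Maximum-Weight Reward Functions when Only the Winners Are Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a combinatorial bandit problem in which the agent selects at most $k$ of $n$ independent arms and earns the weight of the best feasible subset of the selected arms. Feasibility is given by an arbitrary set system, such as a matching, knapsack or matroid constraint, and the outcome distributions on $[0,1]$ are arbitrary. The $k$-max bandit of Wang, Chen and Vojnović is the case in which only single arms are feasible. Its value-index feedback extends to our setting in two ways. For both, we determine the worst-case regret over $T$ rounds up to logarithmic factors and factors polynomial in $k$. If the winning arms are reported with their individual outcomes, the regret is $\tilde O(k^{5/2}\sqrt{nT})$. This is the semi-bandit rate in $n$ and $T$, although neither the losing outcomes nor the thresholds that the winners had to pass are observed. If the winning arms are reported with only their total outcome, the rate is $n^{4/9}T^{5/9}$, which we show is also the rate under full-bandit feedback.

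## 1 Introduction

We study a combinatorial bandit problem whose reward is the value of an optimization problem. In each round an agent selects at most $k$ of $n$ arms, and these arms draw independent outcomes from unknown distributions. A known set system specifies which groups of arms can be used together. The feasible group of selected arms with the largest total outcome wins, and that total is the reward. We call this the *max-weight bandit*, and we call the members of the winning group the *winners*.

When only single arms are feasible, the reward is the maximum outcome. For this case and finite supports, Wang, Chen and Vojnović (2023) showed that observing the winner's value and index gives regret comparable to observing every selected outcome. They asked what happens in other combinatorial problems with feedback between semi-bandit and full-bandit. We answer this question for the class of all max-weight rewards.

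As an application, consider a platform that shortlists $k$ products. A user takes the bundle she likes best, subject to a budget or to compatibility constraints, and rates what she took. The platform learns nothing directly about the products she left. The same structure arises when an exchange clears invited offers by a maximum-weight matching and records only the executed trades.

Two features make the problem difficult. The first is selection bias. With the maximum reward, every loser is censored at a number that the agent sees. Now suppose that the maximal feasible sets are $\{1,2\}$ and $\{3,4\}$. Arm 1 is observed when $X_1$ exceeds $X_3+X_4-X_2$, and this threshold is hidden. The data on each arm are therefore distorted by the unknown distributions of its competitors, whose data are distorted in turn. The second feature is that the distributions are arbitrary, so infinitely many parameters must be corrected at once.

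We compare four feedback structures, listed from most to least informative.

- *Semi-bandit feedback* reveals all selected outcomes.
- *Itemized value-index feedback* reveals the winners and the outcome of each winner.
- *Total value-index feedback* reveals the winners and the sum of their outcomes.
- *Full-bandit feedback* reveals only that sum.

The middle two coincide for the maximum reward. We show that in general they have different regret exponents. The itemized version has the semi-bandit rate, and the total version has the full-bandit rate.

### 1.1 Related work

The closest work is Wang et al. (2023). They prove an $O((nk/\Delta)\log T)$ bound for the maximum of binary outcomes and extend their algorithm to finite supports. Chen et al. (2025) obtain $\tilde O(T^{3/4})$ regret for continuous outcomes under a regularity condition, and $\tilde O(\sqrt T)$ for exponential outcomes. Both papers rely on the losers being censored at the observed maximum. A. Agarwal et al. (2023) treat censored feedback for discrete distributions when the policy sets the thresholds.

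Under semi-bandit feedback, general monotone rewards of independent arms were studied by Chen et al. (2016). The result of Hu and Ghuge (2026) gives $\tilde O(k\sqrt{nT})$ regret for rewards with range $[0,k]$, which includes ours.

Under full-bandit feedback, M. Agarwal et al. (2021) obtain $T^{2/3}$ regret under a stochastic dominance assumption. Pasteris et al. (2024) and Nikolaou and Terzi (2026) obtain $\sqrt T$ regret for submodular rewards, measured against a $1-1/e$ fraction of the optimum. Max-weight rewards need not be submodular, and we compete with the exact optimum. For adversarial outcomes, regret against the exact optimum can be exponential in $k$ (Han et al., 2021; Cesa-Bianchi and Papini, 2026). The latter paper also compares several kinds of winner feedback, with a single winner drawn from a choice model.

For general set systems without semi-bandit feedback, we know of no earlier bound that is polynomial in $n$ and $k$ and improves on the $T^{2/3}$ rate of explore-then-commit. Table 1 summarizes the comparison.

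**Table 1.** Regret bounds for independent arms. The first two rows show only the dependence on $T$.

| | Reward | Feedback | Outcomes | Regret |
|---|---|---|---|---|
| Wang et al. (2023) | max | value-index | finite support | $\tilde O(\sqrt T)$ |
| Chen et al. (2025) | max | value-index | continuous | $\tilde O(T^{3/4})$ |
| Hu and Ghuge (2026) | monotone | semi-bandit | arbitrary | $\tilde O(k\sqrt{nT})$ |
| Theorem 3.6 | max-weight | itemized value-index | arbitrary | $\tilde O(k^{5/2}\sqrt{nT})$ |
| Theorem 4.1 | max-weight | full-bandit | arbitrary | $\tilde O(k^{7/3}n^{4/9}T^{5/9})$ |
| Theorem 4.3 | max-weight | total value-index | arbitrary | $\tilde\Omega(n^{4/9}T^{5/9})$ for $k=O(\log T)$ |

Several of our tools are borrowed.

- Correcting a crude pilot estimate so that only second-order errors remain is the principle of debiased estimation (Chernozhukov et al., 2018). Liu and Wang (2023) linearize a parametric bandit after $\sqrt T$ exploratory rounds.
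- We use inverse probability weighting (Horvitz and Thompson, 1952). Cherapanamjeri et al. (2022) use a fixed-point iteration to undo selection bias in auction data.
- Elimination with an optimal design and robust means follows Kiefer and Wolfowitz (1960), Lattimore and Szepesvári (2020, Chapter 22) and Camilleri et al. (2021).
- Our main lower bound hides a bump among equally good actions, as in Kleinberg and Leighton (2003).

### 1.2 Summary of contributions

- For every set system and all outcome distributions, itemized value-index feedback admits $\tilde O(k^{5/2}\sqrt{nT})$ regret. The regret is logarithmic in $T$ when the best action is unique. The main new step shows that, to first order, all selection bias can be removed except in a space of dimension $\tilde O(nk)$.

- Full-bandit feedback admits $\tilde O(k^{7/3}n^{4/9}T^{5/9})$ regret. The exponents of $n$ and $T$ are optimal among bounds polynomial in $k$, even if the identities of the winners are also revealed.

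- Our algorithm sometimes selects a single arm. If exactly $k$ arms must be selected, we show that exponentially many rounds can be needed for general set systems.

These results are statistical. The algorithm enumerates the actions, and we do not claim that it is computationally efficient or that the powers of $k$ are optimal.

**Organization of the paper.** Section 2 states the model. Section 3 gives the algorithm and the bounds for itemized feedback. Section 4 treats the two weaker feedback structures, and Section 5 treats actions of size exactly $k$. Section 6 concludes. All proofs are in the appendices.

## 2 Problem formulation

The arms are $[n]=\{1,\dots,n\}$. In each round the outcome vector $X\in[0,1]^n$ is drawn afresh from an unknown product distribution $P=P_1\otimes\cdots\otimes P_n$. The marginals are arbitrary.

The agent knows a family $\mathcal I\subseteq 2^{[n]}$ of feasible sets. It contains all singletons and is closed under taking subsets. The set of actions is $\mathcal F=\{S\subseteq[n]:1\le|S|\le k\}$, where $k\le n$. The reward of action $S$ is
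$$
f_S(x)=\max\Big\{\sum_{i\in I}x_i : I\in\mathcal I,\ I\subseteq S\Big\}\in[0,k].
$$
The winner set $W_S(x)$ is the first maximizer in a fixed, known ordering of $\mathcal I$ in which $\emptyset$ comes last. We write $w_{S,i}(x)=\mathbf 1\{i\in W_S(x)\}$.

Itemized feedback consists of $W_S(X)$ and $(X_i)_{i\in W_S(X)}$. Total value-index feedback consists of $W_S(X)$ and $f_S(X)$. Full-bandit feedback consists of $f_S(X)$. In all three cases, playing $\{i\}$ reveals $X_i$. A function of $x$ is *observable under $S$* if it is a function of the feedback of $S$. Such a function depends only on the coordinates in $S$.

Let $r_S=\mathbb E f_S(X)$. For a known horizon $T\ge2$, the regret is
$$
R(T)=T\max_{S\in\mathcal F}r_S-\mathbb E\sum_{t=1}^T r_{S_t}.
$$
The *gap* of $S$ is $\max_{S'}r_{S'}-r_S$. If the best action is unique, $\Delta$ denotes the smallest gap of the other actions.

## 3 Algorithm and regret bounds for itemized feedback

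We first give the properties of max-weight rewards that the analysis needs. We then present an elimination algorithm, which is also used in Section 4, and bound its regret.

**Notation.** An *up-set* is a subset of $[0,1]$ that is closed upwards. A *half-line* is an up-set or the complement of one. Product distributions $P$ and $Q$ are *$\delta$-close* if $|P_i(H)-Q_i(H)|\le\delta$ for every arm $i$ and half-line $H$. We write $\mathrm{TV}_y(u)$ for the total variation of a function $u$ on $[0,y]$, and $\mathrm{TV}=\mathrm{TV}_1$. Constants in $O(\cdot)$ are absolute.

For a product distribution $Q$ and a bounded function $\phi$, the *influence* of arm $j$ on $\phi$ and the *winning probability* of arm $j$ under $S$ are
$$
\nabla^Q_j\phi(z)=\mathbb E_Q\big[\phi(z,X_{-j})-\phi(0,X_{-j})\big],
\qquad
\pi^Q_{S,j}(z)=\mathbb E_Q\,w_{S,j}(z,X_{-j}).
$$
Both are defined for every $z\in[0,1]$.

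### 3.1 Properties of reward functions

**Threshold structure.** As one outcome increases, the winner set changes at most once.

**Lemma 3.1.** *Fix $S$, $i\in S$ and $x_{-i}$. There are sets $I^+\ni i$ and $I^-\not\ni i$ and an up-set $U$ such that $W_S(z,x_{-i})=I^+$ for $z\in U$ and $W_S(z,x_{-i})=I^-$ otherwise. Moreover, $f_S(z,x_{-i})=\max\{c^-,c^++z\}$ for constants $c^-,c^+$.*

In particular, $\pi^Q_{S,i}$ is nondecreasing, and $\nabla^Q_if_S$ is convex with slopes in $[0,1]$.

**Small cross-influence.** Under itemized feedback, $g(x_i)w_{S,i}(x)$ is observable for every function $g$. We use such statistics to learn about arm $i$, so we need to control how much the other arms influence them.

**Definition 3.2.** A partition of $[0,1]$ into finitely many points and open intervals, called *cells*, is *$\eta$-fine for $Q_i$* if every open cell $(a,b)$ satisfies
$$
Q_i\big((a,b)\big)\le\eta\,\min\big\{Q_i([0,a]),\,Q_i([b,1])\big\}.
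$$
A function $g$ is *balanced* on the partition if $\int_Jg\,dQ_i=0$ for every cell $J$.

**Lemma 3.3.** *Let $Q$ be a product distribution, $j\in S$ and $y\in[0,1]$. In (b) and (c), let $\psi(x)=g(x_i)w_{S,i}(x)$, where $i\in S\setminus\{j\}$ and $g$ is bounded and measurable.*

*(a) $\mathrm{TV}_y(\nabla^Q_jf_S)\le\pi^Q_{S,j}(y)$.*

*(b) $\mathrm{TV}_y(\nabla^Q_j\psi)\le\|g\|_\infty\,\pi^Q_{S,j}(y)$.*

*(c) If $g$ is balanced on a partition that is $\eta$-fine for $Q_i$, then*
$$
|\nabla^Q_j\psi(y)|\le2\eta\,\|g\|_\infty\,\pi^Q_{S,j}(y).
$$

Part (a) says that an outcome matters only in proportion to its chance of being seen. It plays the role of the triggering-probability smoothness condition of Wang et al. (2023). Part (c) is the key new fact. Finitely many linear constraints on $g$ reduce the influence of every competitor by a factor of order $\eta$, for every action and every set system.

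### 3.2 Algorithm

The algorithm maintains a set $\mathcal S\subseteq\mathcal F$ of surviving actions. In each phase it subtracts observable statistics from the rewards, so that the remaining influences have low effective dimension. The next definition records what this step must provide.

**Definition 3.4.** A *calibration* of $\mathcal S$ with parameters $(B,D,\gamma,\kappa)$, where $D\ge n$ and $\gamma>0$, consists of the following.

- **(C1)** A set $\mathcal R\subseteq\mathcal S$ of at most $D$ reference actions, and functions $\psi_{S,A}$ and numbers $\beta_{S,A}$ for $S,A\in\mathcal S$. The function $\psi_{S,A}$ is observable under $A$ and is zero unless $A\in\mathcal R$. Also,
$$
\beta_{S,A}\ge\|\psi_{S,A}\|_\infty+k\,\mathbf 1\{A=S\},\qquad\sum_A\beta_{S,A}\le B.
$$

- **(C2)** A finite-dimensional inner product space $\mathcal E$ of $n$-tuples of functions on $[0,1]$, and vectors $e_S\in\mathcal E$ for $S\in\mathcal S$. For every probability vector $\lambda$ on $\mathcal S$, the operator $H_\lambda=\sum_S\lambda_Se_Se_S^{\top}$ satisfies
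$$
\operatorname{tr}\big(H_\lambda(\gamma I+H_\lambda)^{-1}\big)\le D.
$$

Put $F_S=f_S-\sum_A\psi_{S,A}$. The calibration is *valid* if the following also holds.

- **(C3)** Every $e\in\mathcal E$ satisfies $\sum_j\|e_j\|^2_{L_2(P_j)}\le\|e\|^2_{\mathcal E}$, and for all $S\in\mathcal S$ and $j\in[n]$,
$$
\|\nabla^P_jF_S-e_{S,j}\|_\infty\le\kappa\sum_{A\ni j}\beta_{S,A}.
$$

**Lemma 3.5.** *Given a calibration and $\varepsilon>0$, let*
$$
V=8B^2D,\qquad N=\Big\lceil\frac{16V}{\varepsilon^2}\Big\rceil,\qquad
m=\Big\lceil\frac{48\gamma D}{\varepsilon^2}+\frac{96\kappa^2k^2V}{n\varepsilon^2}+\frac8\varepsilon\sqrt{\frac{kV}n}\Big\rceil .
$$
*There is an experiment that makes $N$ plays from $\mathcal S$ and at most $3nm$ singleton plays, and returns an unbiased estimate of $r_S$ for every $S\in\mathcal S$. If the calibration is valid, each estimate has variance at most $\varepsilon^2/4$.*

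The experiment is given explicitly in Appendix B.3.

> **Algorithm 1** (elimination with calibrated estimates). The inputs are a stopping level $\xi>0$ and a rule for building calibrations. The algorithm halts when $T$ rounds have been used.
>
> 1. Set $\mathcal S=\mathcal F$ and $L=\lceil8\log(|\mathcal F|T^2)\rceil$.
> 2. For $p=1,2,\dots$, while $2^p\le\xi$ and $|\mathcal S|>1$:
>    - Set $\varepsilon=k2^{-p}$, $\delta=(k^32^p)^{-1/2}$ and $h=\lceil2/\delta\rceil$.
>    - Play each singleton $\lceil2\delta^{-2}\log(2nT^2)\rceil$ times. Let $Q_i$ put mass $1/h$ on each of the empirical quantiles of arm $i$ of orders $1/h,2/h,\dots,1$. Call $Q=\bigotimes_iQ_i$ the *pilot*.
>    - Build a calibration of $\mathcal S$ from $Q$.
>    - Run the experiment of Lemma 3.5 independently $L$ times. Let $\hat r_S$ be a median of the $L$ estimates of $r_S$.
>    - Remove every $S$ with $\hat r_S<\max_{S'\in\mathcal S}\hat r_{S'}-2\varepsilon$.
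> 3. Play any action of $\mathcal S$ in all remaining rounds.

### 3.3 Regret bounds

**Theorem 3.6.** *Under itemized feedback, run Algorithm 1 with $\xi=(T/(nk^3))^{1/2}$ and the calibration of Lemma 3.7 below. For every set system and every product distribution,*
$$
R(T)=O\big(k^{5/2}\sqrt{nT}\,\log^9(nT)\big).
$$
*If the best action is unique, then also*
$$
R(T)=O\Big(\frac{nk^5}{\Delta}\,\log^8\Big(\frac{8k^2}{\Delta}\Big)\log(nT)\Big).
$$

For $k=1$ the problem is the classical multi-armed bandit. Hence the orders $\sqrt{nT}$ and $(n/\Delta)\log T$ cannot be improved, even with semi-bandit feedback (Lattimore and Szepesvári, 2020, Chapters 15 and 16). For the maximum reward with actions of size at most $k$, the theorem gives $\sqrt T$ regret with no condition on supports or densities.

The proof uses only three facts about the model. The winner set behaves as in Lemma 3.1. Singletons reveal their outcomes. The reward is observable, lies in $[0,k]$, and has variation at most one in each coordinate. The theorem therefore holds for any selection rule and reward with these properties.

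**Proof sketch.** Ignore factors of $n$ and $k$. To reach accuracy $\varepsilon$ at regret $1/\varepsilon$, we can afford $1/\varepsilon^2$ plays of surviving actions but only $1/\varepsilon$ singleton plays. Estimating $r_S$ from the singleton plays alone has first-order error $\sqrt\varepsilon$ and higher-order error $\varepsilon$. The first-order error is governed by the influences $\nabla_if_S$, so it suffices to cancel these with statistics of the surviving actions.

To cancel the influence of arm $i$, we weight its winning outcomes by the ratio of that influence to its winning probability. The ratio is bounded by Lemma 3.3(a). Since winning probabilities are monotone, logarithmically many reference actions per arm observe each outcome about as often as any surviving action does.

The weighted statistic is itself influenced by the competitors of $i$, so these new influences must be cancelled too. Repeating the step naively need not converge. We therefore cancel only the balanced part of each weight function, and set its cell averages aside. By Lemma 3.3(c), the total weight then halves at every step. This follows the classical splitting of a Fredholm operator into a finite-rank part and a contraction, and it yields the following lemma.

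**Lemma 3.7.** *Let $Q$ be the pilot of a phase, $\ell=\lceil\log_2h\rceil$ and $\gamma>0$. Under itemized feedback, one can build from $\mathcal S$ and $Q$ a calibration with*
$$
B=9k\ell,\qquad D=72nk\ell^2,\qquad\kappa=83k\ell^2\delta,
$$
*which is valid whenever $P$ and $Q$ are $\delta$-close.*

We use this lemma with $\gamma=\varepsilon^2/D$. The cell averages that were set aside form a linear bandit problem of dimension at most $D$, which Lemma 3.5 handles with an optimal design. The full proof is in Appendices B.3, B.4 and B.6.

## 4 Feedback on the total value

We now suppose that the individual outcomes of the winners are hidden. It is still possible to beat explore-then-commit.

**Theorem 4.1.** *Under full-bandit feedback, run Algorithm 1 with $\xi=(T/(nk^3))^{4/9}$ and the calibration of Lemma 4.2 below, taking $M=\lceil2^{p/4}\rceil$ in phase $p$. For every set system and every product distribution,*
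$$
R(T)=O\big(k^{7/3}n^{4/9}T^{5/9}\log(nT)\big).
$$

No reference actions are used here. The influences $\nabla_if_S$ are convex, and convex functions have small effective dimension.

**Lemma 4.2.** *Let $Q$ be the pilot of a phase and $M\ge1$ an integer. Under full-bandit feedback, one can build from $\mathcal S$ and $Q$ a calibration with*
$$
B=k,\qquad D=37nM,\qquad\gamma=\frac{k}{nM^4},\qquad\kappa=3\delta,
$$
*which is valid whenever $P$ and $Q$ are $\delta$-close.*

The exponents in Theorem 4.1 are optimal, and knowing who won does not improve them.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $q=\lceil\log_2T\rceil$, $k=3q+1$ and $10q\le n\le T/8^9$. There is a set system on $n$ arms such that every algorithm with total value-index feedback has*
$$
R(T)\ge c\,\frac{n^{4/9}T^{5/9}}{\log^2T}
$$
*for some product distribution.*

Since $k=O(\log T)$, the theorem rules out every bound of the form $\mathrm{poly}(n,k)\,T^a$ with $a<5/9$. On the same instances, itemized feedback gives $\tilde O(\sqrt{nT})$ regret by Theorem 3.6. Some growth of $k$ with $T$ is needed, because treating each action as a separate arm gives $O(k\sqrt{n^kT})$ regret.

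In the construction, each good action compares a random arm with a threshold from a grid. A hidden perturbation raises the reward of one good action and leaves the winning probabilities of all good actions unchanged. Another arm always wins and acts as smooth additive noise, which masks the perturbation in the total.

## 5 Actions of size exactly $k$

Wang et al. (2023) require exactly $k$ arms per round. Allowing smaller actions does not change the optimal reward, since $f_S$ is monotone in $S$. For general set systems, however, it changes what can be learned.

**Proposition 5.1.** *Let $d\ge3$, $n=4d$ and $k=3d+1$, and allow only actions of size exactly $k$. There is a set system such that every algorithm with itemized feedback and horizon $T\le2^{(d-3)/2}$ has $R(T)\ge T/n$ for some deterministic outcomes.*

Thus Theorem 3.6 cannot hold for all set systems if smaller actions are forbidden.

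## 6 Conclusion

For max-weight rewards with independent arms, observing the outcomes of the winners gives the semi-bandit regret rate in $n$ and $T$, whatever the set system and the distributions. Observing their identities and their total gives only the full-bandit rate $n^{4/9}T^{5/9}$ in the worst case.

Three questions remain open. The first is the optimal dependence on $k$. The second is whether the same rates can be attained with polynomially many calls to an offline optimization oracle. The third is which set systems admit polynomial $\sqrt T$ regret when exactly $k$ arms must be selected.

## Appendix A. Standard facts and auxiliary lemmas

**DKW inequality** (Massart, 1990). The empirical distribution of $m$ independent real samples differs from the true distribution by more than $t$ on some half-line with probability at most $2e^{-2mt^2}$.

**Hoeffding decomposition** (Hoeffding, 1948). Every $G\in L_2(P)$ is an orthogonal sum $\sum_{U\subseteq[n]}G_U$, where $G_U$ depends only on the coordinates in $U$ and has mean zero in each of them. The map $G\mapsto G_U$ is linear, and $G_U=0$ if $G$ does not depend on some coordinate in $U$. The term $G_{\{j\}}$ equals $\nabla^P_jG$ minus its mean.

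Let $\hat P_j$ be the empirical distribution of $m_j$ samples from $P_j$, with all samples independent, and let $\hat P=\bigotimes_j\hat P_j$. Then $\int G\,d\hat P$ is unbiased for $\int G\,dP$. Evaluations of the nonconstant terms $G_U$ at different tuples of samples are uncorrelated, so
$$
\operatorname{Var}\int G\,d\hat P=\sum_{U\ne\emptyset}\frac{\|G_U\|_2^2}{\prod_{j\in U}m_j}.\tag{A.1}
$$

**Lemma A.1.** *Let $Q_i$ put mass $1/h$ on each of $z_1\le\dots\le z_h$, and let $0<\eta\le1$. There is an $\eta$-fine partition for $Q_i$ with at most $8+4\eta^{-1}\log_2h$ cells, one of which is $\{0\}$.*

*Proof.* Mark a rank $r\in[h]$ if $r$ or $h+1-r$ equals $\lceil(1+\eta)^t\rceil$ for some integer $t\ge0$. Since $\log_2(1+\eta)\ge\eta$, at most $2+2\eta^{-1}\log_2h$ ranks are marked. Take as cells the points $0$, $1$ and $z_r$ for marked $r$, and the open intervals between consecutive such points.

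Consider an open cell of positive mass, containing exactly the points of ranks $u+1,\dots,v$. None of these ranks is marked, so $u\ge1$. Let $t$ be least with $(1+\eta)^t>u$. Then $(1+\eta)^t\le(1+\eta)u$. The integer $\lceil(1+\eta)^t\rceil$ exceeds $u$, so it must exceed $v$. Hence $v<(1+\eta)^t$ and $v-u\le\eta u$. By symmetry, $v-u\le\eta(h-v)$. ∎

**Lemma A.2.** *Suppose that for each $i$, the bounded measurable function $\phi$ has variation at most $v_i$ in coordinate $i$ whenever the other coordinates are fixed. If $P$ and $Q$ are $\delta$-close, then $\|\nabla^P_j\phi-\nabla^Q_j\phi\|_\infty\le2\delta\sum_iv_i$ for every $j$.*

*Proof.* The superlevel sets of a monotone function $u$ are half-lines, so $|\int u\,d(P_i-Q_i)|\le\delta\,\mathrm{TV}(u)$. The Jordan decomposition extends this to all $u$ of bounded variation. In each of the two expectations defining $\nabla_j\phi(z)$, replace $P_i$ by $Q_i$ one coordinate at a time. ∎

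**Lemma A.3.** *Let $s$ be positive and nondecreasing on $[0,1]$. Suppose that $u(0)=0$ and $\mathrm{TV}_y(u)\le\alpha s(y)$ for all $y$. Then*
$$
\mathrm{TV}(u/s)\le\alpha\Big(1+2\log\frac{s(1)}{s(0)}\Big).
$$

*Proof.* Put $U(y)=\mathrm{TV}_y(u)$, so that $|u|\le U\le\alpha s$. For $y<z$,
$$
\begin{aligned}
\Big|\frac{u(z)}{s(z)}-\frac{u(y)}{s(y)}\Big|
&\le\frac{U(z)-U(y)}{s(z)}+U(y)\Big(\frac1{s(y)}-\frac1{s(z)}\Big)\\
&=\frac{U(z)}{s(z)}-\frac{U(y)}{s(y)}+2\,\frac{U(y)}{s(y)}\Big(1-\frac{s(y)}{s(z)}\Big).
\end{aligned}
$$
The last term is at most $2\alpha\log(s(z)/s(y))$. The resulting bound telescopes along any increasing sequence of points. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

Among the feasible subsets of $S$, let $I^+$ be the first maximizer among those containing $i$. Let $I^-$ be the first maximizer among those not containing $i$. Neither depends on $z$, and their weights have the form $c^++z$ and $c^-$. The winner is the heavier of the two, with a tie resolved by the fixed ordering. So $I^+$ wins on an up-set. ∎

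### B.2 Proof of Lemma 3.3

**Parts (a) and (b).** Fix $x_{-j}$. If $j$ loses at $x_j=y$, then by Lemma 3.1 both $f_S$ and $\psi$ are constant for $x_j\in[0,y]$. If $j$ wins at $x_j=y$, their variations in $x_j$ are at most $1$ and $\|g\|_\infty$ respectively. Average over $x_{-j}$.

**Part (c).** Fix all coordinates other than $i$ and $j$. Write $W(z,y)$ for the winner set when $x_i=z$ and $x_j=y$. The sets $\{z:i\in W(z,y)\}$ and $\{z:i\in W(z,0)\}$ are up-sets, so one contains the other and their difference is an interval $K$. Therefore
$$
\int\big(\psi(z,y)-\psi(z,0)\big)\,Q_i(dz)=\pm\int_Kg\,dQ_i.
$$

Let $H=\{z:j\in W(z,y)\}$. By Lemma 3.1 applied to arm $i$, the set $H$ is a half-line. By Lemma 3.1 applied to arm $j$, if $z\notin H$ then $W(z,y)=W(z,0)$. Hence $K\subseteq H$.

Cells contained in $K$ contribute zero to $\int_Kg\,dQ_i$. At most two cells meet $K$ without being contained in it, and they are open intervals. Such a cell $(a,b)$ meets the half-line $H$, so $H$ contains $[0,a]$ or $[b,1]$. By fineness, the cell has mass at most $\eta Q_i(H)$. Thus
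$$
\Big|\int_Kg\,dQ_i\Big|\le2\eta\|g\|_\infty Q_i(H).
$$
The average of $Q_i(H)$ over the fixed coordinates is $\pi^Q_{S,j}(y)$. ∎

### B.3 Proof of Lemma 3.5

In the sums below, every term with a zero denominator has a zero numerator and is omitted.

**The design.** Let $\lambda$ maximize $\log\det(\gamma I+H_\lambda)$ over probability vectors on $\mathcal S$, and write $H=H_\lambda$. The partial derivative in $\lambda_S$ is $\langle e_S,(\gamma I+H)^{-1}e_S\rangle$. At a maximizer, no partial derivative exceeds their $\lambda$-average, which is the trace in (C2). Hence
$$
\langle e_S,(\gamma I+H)^{-1}e_S\rangle\le D\qquad(S\in\mathcal S).\tag{B.1}
$$

By (C1), we can choose a probability vector $\nu$ on $\mathcal S$ with
$$
\nu_A\ge\frac1{2B}\sum_S\lambda_S\beta_{S,A}+\frac{\mathbf 1\{A\in\mathcal R\}}{2D}.
$$
Put $\nu(j)=\sum_{A\ni j}\nu_A$ and $m_j=\lceil m\max\{1,n\nu(j)/k\}\rceil$. Since $\sum_j\nu(j)\le k$,
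$$
\sum_jm_j\le3nm,\qquad m_j\ge m,\qquad\frac{\nu(j)}{m_j}\le\frac k{nm}.\tag{B.2}
$$

The experiment plays $N$ independent actions $A_1,\dots,A_N$ drawn from $\nu$. Denote the outcome vectors of these rounds by $X^1,\dots,X^N$. It also plays each singleton $\{j\}$ a further $m_j$ times, which gives a product empirical distribution $\hat P$.

**The estimator.** Fix $S\in\mathcal S$. Put $y=(\gamma I+H)^{-1}e_S$ and $c_{S'}=\lambda_{S'}\langle e_{S'},y\rangle$. By (B.1),
$$
e_S-\sum_{S'}c_{S'}e_{S'}=\gamma y,\qquad
\sum_{S'}\frac{c_{S'}^2}{\lambda_{S'}}+\gamma\|y\|_{\mathcal E}^2=\langle y,(\gamma I+H)y\rangle\le D.\tag{B.3}
$$
Define
$$
\Psi_A=\psi_{S,A}+c_Af_A-\sum_{S'}c_{S'}\psi_{S',A},
\qquad
G=f_S-\sum_A\Psi_A=F_S-\sum_{S'}c_{S'}F_{S'}.
$$
The function $\Psi_A$ is observable under $A$ and vanishes if $\nu_A=0$. The function $G$ is known to the agent. Hence the agent can compute
$$
\tilde r_S=\frac1N\sum_{t=1}^N\frac{\Psi_{A_t}(X^t)}{\nu_{A_t}}+\int G\,d\hat P.
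$$
This estimate is unbiased for $r_S$, and its two terms are independent.

**Variance of the first term.** Put $\theta_A=\|\psi_{S,A}\|_\infty+\sum_{S'}|c_{S'}|\beta_{S',A}$, so that $\|\Psi_A\|_\infty\le\theta_A$. The choice of $\nu$ gives $\sum_A\|\psi_{S,A}\|_\infty^2/\nu_A\le2DB^2$. By Cauchy–Schwarz and (B.3),
$$
\sum_A\frac1{\nu_A}\Big(\sum_{S'}|c_{S'}|\beta_{S',A}\Big)^2
\le2B\sum_A\sum_{S'}\frac{c_{S'}^2}{\lambda_{S'}}\beta_{S',A}\le2B^2D.
$$
Therefore
$$
\sum_A\theta_A^2/\nu_A\le8B^2D=V,\tag{B.4}
$$
and the first term has variance at most $V/N$.

For the second term we use (A.1). Note that $V/n\ge B^2\ge k^2$.

**First-order terms.** By (C3) and (B.3),
$$
\|\nabla^P_jG-\gamma y_j\|_\infty\le\kappa\sum_{A\ni j}\beta_{S,A}+\kappa\sum_{A\ni j}\theta_A.
$$
We have $\sum_j\|\gamma y_j\|^2_{L_2(P_j)}\le\gamma^2\|y\|_{\mathcal E}^2\le\gamma D$. Since each action has at most $k$ arms,
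$$
\sum_j\Big(\sum_{A\ni j}\beta_{S,A}\Big)^2\le kB^2\le\frac{k^2V}n.
$$
By Cauchy–Schwarz, (B.2) and (B.4),
$$
\sum_j\frac1{m_j}\Big(\sum_{A\ni j}\theta_A\Big)^2
\le\sum_j\frac{\nu(j)}{m_j}\sum_{A\ni j}\frac{\theta_A^2}{\nu_A}\le\frac{k^2V}{nm}.
$$
Combining these three bounds gives
$$
\sum_j\frac{\|G_{\{j\}}\|_2^2}{m_j}\le\frac{3\gamma D}m+\frac{6\kappa^2k^2V}{nm}.
$$

**Higher-order terms.** Let $|U|\ge2$ and pick $j\in U$. Only actions containing $j$ have $(\Psi_A)_U\ne0$, so
$$
\|G_U\|_2^2\le2\|(f_S)_U\|_2^2+2\nu(j)\sum_A\frac{\|(\Psi_A)_U\|_2^2}{\nu_A}.
$$
Also $\prod_{i\in U}m_i\ge m\,m_j$. Using (B.2), orthogonality and (B.4),
$$
\sum_{|U|\ge2}\frac{\|G_U\|_2^2}{\prod_{i\in U}m_i}\le\frac{2k^2}{m^2}+\frac{2kV}{nm^2}\le\frac{4kV}{nm^2}.
$$

Altogether,
$$
\operatorname{Var}\tilde r_S\le\frac VN+\frac{3\gamma D}m+\frac{6\kappa^2k^2V}{nm}+\frac{4kV}{nm^2}.
$$
Each of the four terms is at most $\varepsilon^2/16$ by the choice of $N$ and $m$. ∎

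### B.4 Proof of Lemma 3.7

We consider only arms that belong to some action of $\mathcal S$. No function below depends on the other arms, and their components in $\mathcal E$ are zero. Until Step 5, $\nabla$ and $\pi$ are taken under $Q$.

**Step 1: reference actions.** Fix an arm $i$ and a level $l\in[\ell]$. The sets $\{z:\pi_{S,i}(z)\ge2^{-l}\}$, for $S\in\mathcal S$ containing $i$, are up-sets and hence nested. Let $A(i,l)$ be such an action whose set is largest. Let $\mathcal R$ consist of all the actions $A(i,l)$, so that $|\mathcal R|\le n\ell$. Define
$$
s_i=2^{-\ell}+\sum_{l=1}^{\ell}\pi_{A(i,l),i}.
$$
We claim that
$$
\pi_{S,i}\le2s_i\qquad\text{for all }S\in\mathcal S.\tag{B.5}
$$
This is clear where $\pi_{S,i}(z)<2^{-\ell}$. Elsewhere, take the least $l\ge1$ with $\pi_{S,i}(z)\ge2^{-l}$. Then $\pi_{S,i}(z)\le2^{1-l}\le2\pi_{A(i,l),i}(z)$.

The function $s_i$ is nondecreasing with values in $[2^{-\ell},\ell+1]$. Consequently,
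$$
1+2\log\big(s_i(1)/s_i(0)\big)\le5\ell.\tag{B.6}
$$

**Step 2: cells.** Put $\eta=1/(16k\ell)$. Lemma A.1 gives each arm an $\eta$-fine partition with at most $72k\ell^2$ cells. Let $\Pi_iv$ be the function that equals, on each cell, the $Q_i$-average of $v$ over that cell. On a cell of mass zero, use the value of $v$ at the midpoint.

The function $v-\Pi_iv$ is balanced and vanishes at $0$. Also $\|\Pi_iv\|_\infty\le\|v\|_\infty$ and $\mathrm{TV}(\Pi_iv)\le\mathrm{TV}(v)$. For the last inequality, write the value on the $r$-th cell as $\mathbb E\,v(Y_r)$, where $Y_r$ is a random point of that cell. Then
$$
\sum_r|\mathbb E\,v(Y_{r+1})-\mathbb E\,v(Y_r)|\le\mathbb E\sum_r|v(Y_{r+1})-v(Y_r)|\le\mathrm{TV}(v).
$$

Let $\mathcal E$ be the space of tuples $(s_ja_j)_j$ in which $a_j$ is constant on each cell of arm $j$. Its norm is $\ell+1$ times the Euclidean norm of the list of all these constants. Then $\dim\mathcal E\le D$, which gives (C2) for any vectors $e_S$ and any $\gamma$. Since $s_j\le\ell+1$, the norm inequality in (C3) also holds.

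**Step 3: the contraction.** Fix $S\in\mathcal S$. For $t=0,1,\dots$ we construct functions $u^t_j$ and numbers $\alpha^t_j\ge0$ such that, for all $j$ and $y$,
$$
u_j^t(0)=0,\qquad|u^t_j(y)|\le\alpha^t_js_j(y),\qquad\mathrm{TV}_y(u^t_j)\le8k\ell\,\alpha^t_js_j(y).\tag{B.7}
$$
Start with $u^0_j=\nabla_jf_S$ and $\alpha^0_j=2\cdot\mathbf 1\{j\in S\}$. These satisfy (B.7) by Lemma 3.3(a) and (B.5).

Given stage $t$, put $v^t_i=u^t_i/s_i$ and $g^t_i=v^t_i-\Pi_iv^t_i$. By (B.7), Lemma A.3, (B.6) and Step 2,
$$
\|g^t_i\|_\infty\le2\alpha^t_i,\qquad\mathrm{TV}(g^t_i)\le80k\ell^2\alpha^t_i.\tag{B.8}
$$
Let $\chi^t_{i,l}(x)=g^t_i(x_i)\,w_{A(i,l),i}(x)$, and define
$$
u^{t+1}_j=-\sum_{i\ne j}\sum_{l=1}^{\ell}\nabla_j\chi^t_{i,l},
\qquad
\alpha^{t+1}_j=8\eta\sum_{(i,l):\,j\in A(i,l)}\alpha^t_i.
$$

For $i\ne j$, the function $\nabla_j\chi^t_{i,l}$ vanishes unless $j\in A(i,l)$. In that case Lemma 3.3(b) and (c), with (B.5) and (B.8), give
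$$
|\nabla_j\chi^t_{i,l}(y)|\le8\eta\,\alpha^t_is_j(y),\qquad
\mathrm{TV}_y(\nabla_j\chi^t_{i,l})\le4\alpha^t_is_j(y).
$$
Since $4/(8\eta)=8k\ell$, this proves (B.7) at stage $t+1$. Each action has at most $k$ arms, so
$$
\sum_j\alpha^{t+1}_j\le8\eta k\ell\sum_i\alpha^t_i=\frac12\sum_i\alpha^t_i.\tag{B.9}
$$

**Step 4: summing the series.** Since $g_j^t(0)=0$,
$$
\sum_l\nabla_j\chi^t_{j,l}=g^t_j\sum_l\pi_{A(j,l),j}=(s_j-2^{-\ell})g^t_j.
$$
Also $u^t_j=s_j\Pi_jv^t_j+s_jg^t_j$. Together with the definition of $u_j^{t+1}$, these identities give
$$
u^t_j-u^{t+1}_j=s_j\Pi_jv^t_j+2^{-\ell}g^t_j+\nabla_j\sum_{i,l}\chi^t_{i,l}.\tag{B.10}
$$

By (B.9), the series below converge uniformly and $u^t_j\to0$. Put
$$
\alpha_i=\sum_t\alpha^t_i,\qquad g_i=\sum_tg^t_i,\qquad e_{S,j}=s_j\sum_t\Pi_jv^t_j.
$$
Then $e_S\in\mathcal E$ and $\sum_i\alpha_i\le4k$, and (B.8) holds for $g_i$ and $\alpha_i$. Define
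$$
\psi_{S,A}(x)=\sum_{(i,l):\,A(i,l)=A}g_i(x_i)w_{A,i}(x),
\qquad
\beta_{S,A}=k\,\mathbf 1\{A=S\}+\sum_{(i,l):\,A(i,l)=A}2\alpha_i.
$$
The function $\psi_{S,A}$ is observable under $A$, and $\sum_A\beta_{S,A}\le k+8k\ell\le B$. So (C1) holds. Summing (B.10) over $t$ gives
$$
\nabla^Q_jF_S=e_{S,j}+2^{-\ell}g_j.\tag{B.11}
$$

**Step 5: from $Q$ to $P$.** Suppose that $P$ and $Q$ are $\delta$-close. Since $2^{-\ell}\le\delta$ and $j\in A(j,1)$,
$$
\|2^{-\ell}g_j\|_\infty\le2\delta\alpha_j\le\delta\sum_{A\ni j}\beta_{S,A}.
$$

The function $g_i(x_i)w_{A,i}(x)$ has variation at most $\mathrm{TV}(g_i)+\|g_i\|_\infty$ in coordinate $i$. It has variation at most $\|g_i\|_\infty$ in each other coordinate of $A$. These variations sum to at most $82k\ell^2\alpha_i$. By Lemma A.2, replacing $Q$ by $P$ changes the influence of arm $j$ on this function by at most $82k\ell^2\delta\cdot2\alpha_i$. The influence is zero under both distributions if $j\notin A$.

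Likewise, the influence of $j$ on $f_S$ changes by at most $2\delta k\,\mathbf 1\{j\in S\}$. Adding these errors and using (B.11),
$$
\|\nabla^P_jF_S-e_{S,j}\|_\infty\le83k\ell^2\delta\sum_{A\ni j}\beta_{S,A}.
$$
This is (C3). ∎

### B.5 Proof of Lemma 4.2

Take $\mathcal R=\emptyset$, $\psi_{S,A}=0$ and $\beta_{S,A}=k\,\mathbf 1\{A=S\}$. Then (C1) holds and $F_S=f_S$.

**Validity.** For $t=0,\dots,h$, let $J_t=[t/h,(t+1)/h)\cap[0,1]$ and $\mu_j(t)=Q_j(J_t)+2\delta$. Let $\mathcal E$ be the space of tuples of functions that are constant on each $J_t$, with
$$
\|e\|_{\mathcal E}^2=\sum_{j,t}\mu_j(t)\,e_j(t/h)^2.
$$
Let $e_{S,j}$ equal $\nabla^Q_jf_S(t/h)$ on $J_t$.

If $P$ and $Q$ are $\delta$-close, then $P_j(J_t)\le\mu_j(t)$, which gives the norm inequality in (C3). Lemma A.2 and the 1-Lipschitz property of $\nabla^Q_jf_S$ give
$$
\|\nabla^P_jf_S-e_{S,j}\|_\infty\le(2\delta k+1/h)\,\mathbf 1\{j\in S\}\le3\delta k\,\mathbf 1\{j\in S\}.
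$$
So (C3) holds.

**Effective dimension.** For each arm, $\sum_t\mu_j(t)\le1+2\delta(h+1)\le9$. Split the grid points from left to right into blocks. Each block is a longest run of mass at most $1/M$, or a single point if that point alone is heavier. Any two consecutive blocks have total mass greater than $1/M$, so there are at most $18M$ blocks. Since $\mu_j(t)\ge1/h$, every block has length at most $1/M$.

Let $\mathcal E_0\subseteq\mathcal E$ consist of the tuples whose grid values are affine on each block. Then $\dim\mathcal E_0\le36nM$.

Approximate the convex function $\nabla^Q_jf_S$ by its chord on each block. This is exact on one-point blocks. On a block across which the slope increases by $d$, the error is at most $d/M$. The slope increases sum to at most one, so the squared error for arm $j$ is at most $\sum d^2/M^3\le M^{-3}$. Hence $\operatorname{dist}(e_S,\mathcal E_0)^2\le kM^{-3}$.

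In the positive semidefinite order, $H_\lambda(\gamma I+H_\lambda)^{-1}$ is at most $I$ and at most $H_\lambda/\gamma$. Compute its trace using the first bound on $\mathcal E_0$ and the second on $\mathcal E_0^\perp$. The trace is at most $36nM+k/(\gamma M^3)=37nM$, which is (C2). ∎

### B.6 Proofs of Theorems 3.6 and 4.1

We analyze the phases as if they ran to completion. This can only increase the sum of the gaps of the actions played.

**The good event.** In each phase, the DKW inequality shows that with probability at least $1-T^{-2}$, all pilot empirical distributions are within $\delta/2$ of the truth on half-lines. Passing to quantiles changes these probabilities by at most $1/h\le\delta/2$. In that case $P$ and $Q$ are $\delta$-close and the calibration is valid.

Given a valid calibration, each estimate errs by more than $\varepsilon$ with probability at most $1/4$, by Chebyshev's inequality. By Hoeffding's inequality, a median errs by more than $\varepsilon$ with probability at most $e^{-L/8}\le1/(|\mathcal F|T^2)$. There are at most $T$ phases. So with probability at least $1-2/T$, all medians in all phases are $\varepsilon$-accurate. The complementary event contributes at most $2k$ to the regret.

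**Regret on the good event.** An optimal action is never removed, and every action that survives a phase has gap at most $4\varepsilon$. Hence all actions in $\mathcal S$ at the start of phase $p$ have gap at most $8k2^{-p}$. This also holds for $p=1$. The action played in step 3 is therefore optimal or has gap at most $8k/\xi$.

Every singleton has gap at most $k$. Since $|\mathcal F|\le n^k$, we have $L=O(k\log(nT))$. The regret of phase $p$ is thus
$$
O\big(nk^42^p\log(nT)\big)+O\big(k\log(nT)\big)\,(\varepsilon N+knm),\tag{B.12}
$$
where the first term is the cost of the pilot.

**Theorem 3.6.** With Lemma 3.7 and $\gamma=\varepsilon^2/D$, we have $\ell=O(\log(k2^p))$ and
$$
V=O(nk^3\ell^4),\qquad N=O(nk\ell^44^p),\qquad m=O(k^2\ell^82^p).
$$
So (B.12) is $O(nk^4\ell^82^p\log(nT))$. Summing over $2^p\le\xi$ gives $O(k^{5/2}\sqrt{nT}\log^9(nT))$. Step 3 costs at most $8kT/\xi=8k^{5/2}\sqrt{nT}$. This proves the first bound.

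Suppose that the best action is unique. Phase $p$ is entered only if a suboptimal action survives, which requires $2^p\le8k/\Delta$. Summing over these phases gives the expression in the second bound. Step 3 has positive cost only if $\Delta\le8k/\xi$. In that case its cost is at most
$$
\frac{8kT}\xi\le\frac{64k^2T}{\xi^2\Delta}=\frac{64nk^5}\Delta.
$$
This proves the second bound.

**Theorem 4.1.** With Lemma 4.2 and $M=\lceil2^{p/4}\rceil$,
$$
V=O(nk^22^{p/4}),\qquad N=O(n2^{9p/4}),\qquad m=O(\sqrt k\,2^{5p/4}).
$$
So (B.12) is $O(nk^42^{5p/4}\log(nT))$. The regret on the good event is at most
$$
O\big(nk^4\xi^{5/4}\log(nT)\big)+8kT/\xi=O\big(k^{7/3}n^{4/9}T^{5/9}\log(nT)\big).\qquad∎
$$

### B.7 Proof of Theorem 4.3

Below, $C$ denotes absolute constants.

**Parameters.** Let $n'=\lfloor(n-1)/q\rfloor-4$, so that $n'\ge n/(2q)$. Let $b$ be the largest power of two with $b^9T\le n'$. Then
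$$
\tfrac12(n'/T)^{1/9}<b\le\tfrac18.
$$
Let $\Theta$ be the set of multiples of $b$ in $[5/8,7/8]$. It has $1+1/(4b)\ge3$ elements. Put $a(\tau)=(1-\tau^2)/2$, which is injective on $\Theta$. Since $b^2/2\ge2^{-q}$, both $\tau$ and $a(\tau)$ are multiples of $2^{-q}$ for every $\tau\in\Theta$.

**Arms.** Each arm has a *score* in $[0,1]$, and its outcome is $1/2+\text{score}/12$.

- One noise arm $o$ has score $Z$ with density $\zeta(u)=630u^4(1-u)^4$ on $[0,1]$, extended by zero.
- There are two *registers*, each made of $q$ pairs of arms. The $l$-th pair has deterministic scores $0$ and $2^{-l}$. For a multiple $v$ of $2^{-q}$ in $[0,1)$, let $K(v)$ be the set with one arm from each pair of the first register and total score $v$. Define $K'(v)$ likewise for the second register.
- There are $n'$ disjoint groups $G_1,\dots,G_{n'}$ of $q$ arms each. One arm of $G_j$ has a random score $U_j$, and the others have score zero.
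- Any remaining arms have score zero.

**Set system.** For $\tau\in\Theta$ and $j\in[n']$, the *bases* of the first and second kind are
$$
\{o\}\cup K(a(\tau))\cup G_j
\qquad\text{and}\qquad
\{o\}\cup K(a(\tau))\cup K'(\tau).
$$
The feasible sets are the subsets of bases and the singletons. Every feasible set has total score at most $3$. So every base has weight at least $q+1/2$, and every other feasible set has weight at most $q+1/4$.

Call the actions
$$
S_{j,\tau}=\{o\}\cup K(a(\tau))\cup K'(\tau)\cup G_j
$$
*good*, and all other actions *bad*. A good action has size $k$, and its reward is
$$
q+\tfrac12+\tfrac1{12}\big(Z+a(\tau)+\max\{U_j,\tau\}\big).
$$

**The reference instance.** Let every $U_j$ be uniform on $[0,1]$. Then $a(\tau)+\mathbb E\max\{U_j,\tau\}=1$, so all good actions have the same mean. An action containing bases of both kinds is good, by the size limit. A bad action therefore falls into one of three cases.

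- It contains no base. Then its gap is at least $1/4$.
- It contains only bases of the second kind. Apart from $Z$, its winning score is at most $\max_\tau(a(\tau)+\tau)\le1-1/128$.
- It contains only bases of the first kind. It then contains at most two groups. Apart from $Z$, its expected winning score is at most $a(5/8)+2/3\le1-1/128$.

So every bad action has gap at least $\Delta_0=1/1536$.

**The alternatives.** Let $\varphi(u)=(1-u^2)^3$ on $[-1,1]$, extended by zero. For a small absolute constant $c_0>0$ and $(j,\tau)\in[n']\times\Theta$, put
$$
\Phi(u)=c_0b^4\varphi\big((u-\tau)/b\big).
$$
In instance $(j,\tau)$, the score $U_j$ has density $1+\Phi''$ on $[0,1]$, and nothing else changes. For small $c_0$ this density is at least $1/2$. Integration by parts shows that, for every real $t$, the probability $\Pr(U_j>t)$ changes by $-\Phi'(t)$, and $\mathbb E(U_j-t)_+$ changes by $\Phi(t)$. For $\tau'\in\Theta$,
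$$
\Phi'(\tau')=0,\qquad\Phi(\tau')=c_0b^4\,\mathbf 1\{\tau'=\tau\}.\tag{B.13}
$$

Put $\Delta_1=c_0b^4/12$, which is at most $\Delta_0$. The mean of $S_{j,\tau}$ rises by $\Delta_1$, and the means of the other good actions do not change. By Lemma 3.1, no mean rises by more than $\Delta_1$. Hence every action other than $S_{j,\tau}$ has gap at least $\Delta_1$ in instance $(j,\tau)$.

**Information per round.** We bound the KL divergence from the feedback law in the reference instance to that in instance $(j,\tau)$. For densities $\rho$ and $\rho+\rho_1\ge\rho/2$, comparison with the $\chi^2$ divergence gives
$$
\mathrm{KL}(\rho\,\|\,\rho+\rho_1)\le2\int\rho_1^2/\rho.
$$

An action that does not contain the random arm of $G_j$ has divergence zero. By data processing, every action has divergence at most $2\int(\Phi'')^2\le Cc_0^2b^5$.

For the good action $S_{j,\tau'}$ we need a sharper bound. Its feedback is equivalent to the pair $\big(\mathbf 1\{U_j>\tau'\},\,Z+\max\{U_j,\tau'\}\big)$. By (B.13), the part of this law with $U_j\le\tau'$ does not change. On the other part, the second coordinate has reference density
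$$
\rho(s)=\int_{\tau'}^1\zeta(s-u)\,du.
$$
Two integrations by parts show that this density changes by
$$
\rho_1(s)=\int_{\tau'}^1\Phi''(u)\zeta(s-u)\,du
=-\Phi(\tau')\zeta'(s-\tau')+\int_{\tau'}^1\Phi(u)\zeta''(s-u)\,du.
$$

For the first summand, $\tau'\le7/8$ gives
$$
\int\frac{\zeta'(s-\tau')^2}{\rho(s)}\,ds\le\int_0^1\frac{\zeta'(v)^2}{\int_{v-1/8}^v\zeta}\,dv\le C.
$$
The last integrand is $O(v)$ near zero and bounded elsewhere. For the second summand, Cauchy–Schwarz gives
$$
\frac1{\rho(s)}\Big(\int_{\tau'}^1\Phi(u)\zeta''(s-u)\,du\Big)^2\le\int\Phi(u)^2\,\frac{\zeta''(s-u)^2}{\zeta(s-u)}\,du,
$$
where the ratio is taken to be zero when $\zeta$ vanishes. Since $(\zeta'')^2/\zeta$ is bounded on $(0,1)$, the right side integrates over $s$ to at most $C\int\Phi^2\le Cc_0^2b^9$.

The divergence for $S_{j,\tau'}$ is therefore at most
$$
Cc_0^2\big(b^9+b^8\,\mathbf 1\{\tau'=\tau\}\big).
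$$

**Averaging.** Let $N_{\rm bad}$ be the expected number of bad plays in the reference instance. If $N_{\rm bad}\ge Tb^4/k$, the regret in that instance is at least $\Delta_0Tb^4/k$.

Suppose instead that $N_{\rm bad}<Tb^4/k$. By the chain rule, the divergence between the laws of the whole history is the sum of the per-action divergences, weighted by the expected numbers of plays in the reference instance. A good action contains the random arm of one group, and a bad action contains the random arms of at most $k$ groups. Since $|\Theta|\ge1/(4b)$, the average of the history divergence over $(j,\tau)$ is at most
$$
\frac{Cc_0^2}{n'}\big(b^9T+kb^5N_{\rm bad}\big)\le2Cc_0^2.
$$
Choose $c_0$ so that this is at most $1/18$. By Pinsker's and Jensen's inequalities, the expected number of plays of $S_{j,\tau}$ in instance $(j,\tau)$, averaged over $(j,\tau)$, is at most $T/3+T/6=T/2$. So some alternative has regret at least $\Delta_1T/2$.

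In both cases the regret is at least a constant times $Tb^4/k$. The theorem follows from $b^4\ge(n'/T)^{4/9}/16$, $n'\ge n/(2q)$ and $k=3q+1$. ∎

### B.8 Proof of Proposition 5.1

For $t\in[d]$ and $c\in\{0,1\}$, there is a *guard* arm $u_{t,c}$ and a *hidden* arm $v_{t,c}$. For $\sigma\in\{0,1\}^d$, let
$$
I_\sigma=\{u_{t,\sigma_t},v_{t,\sigma_t}:t\in[d]\}.
$$
A set is feasible if it consists of at most $d+1$ guards or is contained in some $I_\sigma$.

Draw $\sigma^*$ uniformly from $\{0,1\}^d$. Every guard has outcome $a=1-1/(2d)$. The hidden arms in $I_{\sigma^*}$ have outcome $1/d$, and the other hidden arms have outcome zero.

Every action of size $3d+1$ contains at least $d+1$ guards, and any $d+1$ guards have weight $(d+1)a$. The set $I_{\sigma^*}$ has weight $(d+1)a+1/(2d)$. Every other feasible set has weight at most
$$
\max\{da+1-1/d,\ (d-1)a+1\}<(d+1)a.
$$
So an action that does not contain $I_{\sigma^*}$ has gap $1/(2d)$, and its feedback does not depend on $\sigma^*$.

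Suppose that an action contains some $I_\sigma$, and contains all four arms of index $t$ for $r$ values of $t$. Then $2d+2r\le3d+1$. Hence every action contains at most $2^{(d+1)/2}$ of the sets $I_\sigma$.

Fix the algorithm's random seed. Until it first plays a superset of $I_{\sigma^*}$, it follows a sequence of actions that does not depend on $\sigma^*$. The probability that it plays such a superset within $T$ rounds is at most $T\,2^{(d+1)/2-d}\le1/2$. The regret averaged over $\sigma^*$ is therefore at least $T/(4d)=T/n$, and some $\sigma^*$ attains this bound. ∎
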